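# The Infinite Population Limit of Genetic Algorithms in Continuous Space: A Birthday Proof for Selection and Mutation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An elementary proof is given of the Qi–Palmieri recursion for a genetic algorithm with proportional selection and mutation, without crossover. The initial members are independent, the fitness lies between two positive constants, and the mutation density is bounded. The finite algorithm and its infinite population model are run on the same random numbers. Their leading members are then identical unless some parent is drawn twice, and the birthday bound for this event is the only error estimate needed. For each fixed generation and population size $N$, the member densities converge uniformly with error $O(1/N)$, and any fixed number of members are within $O(1/N)$ of independence in total variation. Rates of this order are known from longer arguments; the contribution is the proof.**

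## I. Introduction

THE main theorem of Qi and Palmieri [1, Theorem 1] describes a large population under selection and mutation by a single density. In each generation this density is multiplied by the fitness, normalized, and passed through the mutation kernel. The obstacle to a proof is that a finite population normalizes by its own total fitness, which is a random sum of dependent terms. Earlier work on this problem, and the ideas we borrow, can be grouped as follows.

1) Studies in evolutionary computation: The proof in [1], modeled on that of Ermakov and Zhigljavsky [2], uses limit theorems for exchangeable variables. Song and Li [3] showed that one of its independence assertions is false in general, and that it does not treat the iteration over generations. They represented populations by infinite sequences, as we do, and proved limit theorems for mutation and recombination. Borghi [4] treats selection, crossover and mutation by optimal transport, for Lipschitz fitness.

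2) Studies in particle filtering: The same algorithm is known as the bootstrap filter, or Feynman–Kac particle model, and its convergence is established in that literature [5], [6]. The simplest proof we know is the one presented by Rebeschini and van Handel [7, Sec. 1.1]. It defines a mean-square distance between random measures as a supremum over test functions. It then bounds the sampling variance, checks that mutation is nonexpansive, proves a Lipschitz estimate for the normalizing quotient, and solves a recursion for the error. The result is $O(1/\sqrt N)$. Estimates of order $1/N$ for blocks of members have been obtained through fluctuation analysis and semigroup expansions [8], [9].

3) Studies of ancestry and sampling: The closest precedent for our method is the work of Graham and Méléard [10], who couple the interaction graph of a Boltzmann particle system to a tree. Tracing potential parents is also standard in population genetics [11], [12]. Implementing proportional selection by von Neumann's rejection method is a known programming device [13], [14]. The reading of the limit as a killed Markov chain [5] and the birthday comparison of sampling with and without replacement [15] are classical. We have not seen these ingredients combined into the proof below.

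4) Outline of this paper: Under the rejection method, a candidate parent is accepted or refused according to its own fitness alone, so the random denominator never has to be estimated. The finite algorithm then differs from its limit only in that it may draw the same candidate twice. The argument of [7] is already short, and our gain over it lies in what is no longer needed. The distance between random measures, the variance bound, the quotient estimate and the error recursion are replaced by two exact sampling facts and one union bound, which also gives the sharper order $1/N$. Section II fixes the algorithm, and Section III states the theorem and gives the construction. Section IV draws consequences. The proof is completed in Appendix A and uses no result of [1].

## II. Algorithm Formulation

Let $\mathcal F\subseteq\mathcal R^m$ be a Borel set, $g$ a positive measurable fitness function, and $f_0$ a probability density on $\mathcal F$. Let $f_{\mathbf w_k}(\mathbf x|\mathbf z)$ be jointly measurable and, for each $\mathbf z$, a probability density in $\mathbf x\in\mathcal F$. The algorithm has three steps.

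**S1:** Draw $\mathbf x_0^1,\dots,\mathbf x_0^N$ independently from $f_0$, and set $k=0$.

**S2:** (Selection) Given generation $k$, draw $\mathbf x_k'^1,\dots,\mathbf x_k'^N$ independently, each time choosing member $j$ with probability

$$\frac{g(\mathbf x_k^j)}{\sum_{l=1}^N g(\mathbf x_k^l)}. \tag{1}$$

**S3:** (Mutation) Independently for each $i$, draw $\mathbf x_{k+1}^i$ from $f_{\mathbf w_k}(\cdot|\mathbf x_k'^i)$. Increase $k$ by one and return to **S2**.

As in [3, Fig. 1], we read the initial draws of [1] as independent. Section IV-C shows that the theorem fails if they are merely exchangeable.

Every generation is exchangeable, since its members are independent and identically distributed (IID) given the preceding one. For $k\ge1$, each member has the density

$$f_k^N(\mathbf x)\triangleq E\big[f_{\mathbf w_{k-1}}(\mathbf x|\mathbf x_{k-1}'^1)\big]. \tag{2}$$

## III. Recursive Formula and Convergence Result

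The following is Theorem 1 of [1], with explicit error bounds added.

*Theorem 1: Let the algorithm follow* **S1**–**S3***, and suppose that for all $\mathbf x,\mathbf z\in\mathcal F$ and all $k$,*

$$(\mathbf A)\quad 0<g_{\min}\le g(\mathbf x)\le g_{\max}<\infty,\qquad\qquad(\mathbf B)\quad f_{\mathbf w_k}(\mathbf x|\mathbf z)\le M<\infty.$$

*Then, as $N\to\infty$, the density of a member of generation $k$ converges to $f_k$, where*

$$f_{k+1}(\mathbf x)=\frac{\int_{\mathcal F}f_k(\mathbf y)g(\mathbf y)f_{\mathbf w_k}(\mathbf x|\mathbf y)\,d\mathbf y}{\int_{\mathcal F}f_k(\mathbf y)g(\mathbf y)\,d\mathbf y}. \tag{3}$$

*More precisely, put $\rho\triangleq g_{\min}/g_{\max}$ and $\epsilon_k\triangleq k/(\rho^{2k}N)$. For all $k\ge1$,*

$$\sup_{\mathbf x\in\mathcal F}|f_k^N(\mathbf x)-f_k(\mathbf x)|\le M\epsilon_k, \tag{4}$$

*and for $1\le q\le N$ and every Borel set $B\subseteq\mathcal F^q$,*

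$$\Big|\Pr\{(\mathbf x_k^1,\dots,\mathbf x_k^q)\in B\}-\int_B\prod_{i=1}^q f_k(\mathbf y^i)\,d\mathbf y^i\Big|\le q^2\epsilon_k. \tag{5}$$

The proof works with *lists*, that is, infinite sequences $\mathbf Z=(\mathbf z^1,\mathbf z^2,\dots)$ in $\mathcal F$. For $k\ge0$ and $n\ge1$, take variables $U_k^n,V_k^n$ uniform on $[0,1]$ and *labels* $J_k^n$ uniform on $\{1,\dots,N\}$, all independent. They define three operators on lists.

- **Thinning $S_k$:** Keep $\mathbf z^n$ if $U_k^n\le g(\mathbf z^n)/g_{\max}$, and delete it otherwise. The kept entries, almost surely infinite in number, retain their order.
- **Mutation $W_k$:** Replace $\mathbf z^n$ by a draw from $f_{\mathbf w_k}(\cdot|\mathbf z^n)$, generated from the random number $V_k^n$.[^1]
- **Repetition $R_k$:** Rename the values of $J_k^1,J_k^2,\dots$ as $1,2,\dots$ in order of first appearance, and output the entries of $\mathbf Z$ with these indices. For example, the labels $7,2,9,2,5,\dots$ give the list $(\mathbf z^1,\mathbf z^2,\mathbf z^3,\mathbf z^2,\mathbf z^4,\dots)$.

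[^1]: Formally, the draw is $h_k(\mathbf z^n,V_k^n)$, where $h_k$ is measurable and $h_k(\mathbf z,V)$ has density $f_{\mathbf w_k}(\cdot|\mathbf z)$ when $V$ is uniform. Every probability kernel into a Borel subset of $\mathcal R^m$ has such a representation [16, Lemma 4.22].

Only $R_k$ depends on $N$, and *it changes nothing before the first repeated label*.

*Lemma 1: Let $\mathbf Z$ be a random list independent of the variables used by the operator applied to it.*

a) *If $\mathbf Z$ is IID with law $\mu$, then $S_k\mathbf Z$ is IID with law $g\,d\mu/\int g\,d\mu$.*

b) *If $\mathbf z^1,\dots,\mathbf z^N$ are exchangeable, then $R_k\mathbf Z$ has the law of a list of uniform draws with replacement from them.*

Part a) is rejection sampling. The entries are tested independently, so the kept ones are IID with the law of an entry given that it is kept. By Bayes' rule this law is $g\,d\mu/\int g\,d\mu$.

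For b), condition on the labels. The renaming is then a fixed permutation $\sigma$ of $\{1,\dots,N\}$, and by exchangeability $(\mathbf z^{\sigma(J_k^n)})_{n\ge1}$ has the law of $(\mathbf z^{J_k^n})_{n\ge1}$. This proves the lemma.

Now let $\mathbf X_0=\mathbf Y_0$ be an IID list with density $f_0$, independent of all the operators, and set

$$\mathbf Y_{k+1}=W_kS_k\mathbf Y_k,\qquad\qquad \mathbf X_{k+1}=W_kS_kR_k\mathbf X_k. \tag{6}$$

Appendix A proves Theorem 1 by checking that $\mathbf Y_k$ follows (3), that $\mathbf X_k$ follows the algorithm, and that the two lists begin alike unless a label repeats early.

## IV. Consequences and Sharpness

### A. The Population Histogram

The discussion in [1] also asserts that the histogram converges at rate $1/\sqrt N$. Under the hypotheses of Theorem 1, let $H$ be the fraction of generation $k$ lying in a Borel set $B$, and let $p=\int_Bf_k$. Then

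$$E[(H-p)^2]\le\frac1N+4\epsilon_k. \tag{7}$$

To see this, let $I_i$ indicate the event $\mathbf x_k^i\in B$, and expand the square of $N^{-1}\sum_i(I_i-p)$. The diagonal terms contribute at most $1/N$. For $i\ne j$, the product $(I_i-p)(I_j-p)$ ranges over an interval of length at most one, and has mean zero for two independent draws from $f_k$. By (5) with $q=2$, its actual mean is at most $4\epsilon_k$.

### B. The One-Step Form

Equation (A15) of [1] compares $f_{k+1}^N$ with the right side of (3) evaluated at $f_k^N$. By (5) with $q=1$, substituting $f_k^N$ for $f_k$ changes the numerator by at most $Mg_{\max}\epsilon_k$ and the denominator by at most $g_{\max}\epsilon_k$. The denominator remains at least $g_{\min}$. Together with (4), this shows that the one-step discrepancy is also $O(1/N)$ for fixed $k$, uniformly in $\mathbf x$.

### C. An Example

Let $f_0$ be uniform on $\mathcal F=[0,2)$, with $g=1$ on $[0,1)$ and $g=2$ on $[1,2)$. Let mutation redraw a point uniformly within its own unit interval. Then $f_1$ gives mass $2/3$ to $[1,2)$.

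The fraction $H$ of generation $0$ in $[1,2)$ has mean $1/2$ and variance $1/(4N)$. The function $2u/(1+u)$ has second derivative at most $-1/2$ on $[0,1]$. Taylor's formula at $u=1/2$ therefore gives

$$\Pr\{\mathbf x_1^1\in[1,2)\}=E\Big[\frac{2H}{1+H}\Big]\le\frac23-\frac1{16N}. \tag{8}$$

Hence the order $1/N$ in (4) and (5) cannot be improved under (**A**) and (**B**).

If the initial members are instead $N$ copies of a single draw from $f_0$, they are exchangeable, but the probability in (8) equals $1/2$ for every $N$. Exchangeability thus cannot replace independence in **S1**, in agreement with [3].

## V. Conclusion and Discussion

The recursion (3) has been obtained by comparing two procedures that differ in a single operator. We close with two comments on the scope of the argument.

- **Use of the hypotheses:** Condition (**B**) is needed for (4) but not for (5). No continuity of $g$ or symmetry of the mutation is used. If $g$ is only positive and bounded, Lemma 1 still holds, and the survival probability in Appendix A is $s=\prod_{j<k}\big(\int gf_j/g_{\max}\big)>0$. The same proof then gives (4) and (5) with $\epsilon_k=k/(s^2N)$. This covers the Gaussian fitness on $\mathcal R^m$ of [1, Sec. VI], which violates (**A**).
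- **Dependence on time:** Like the elementary bound in [7, Sec. 1.1], ours generally grows exponentially with $k$. Estimates that are uniform in time are available under additional stability hypotheses [5], [17], and we claim none.

## APPENDIX

### Appendix A. Proof of Theorem 1

*Step 1: The laws of the two lists.* By Lemma 1a and induction, $\mathbf Y_k$ is IID with the density $f_k$ of (3).

The first $N$ entries of $\mathbf X_k$ have the law of generation $k$. This holds for $k=0$. If it holds for $k$, those entries are exchangeable, so by Lemma 1b, $R_k\mathbf X_k$ has the law of a list of draws with replacement from generation $k$. Given that generation, such draws are IID with law $N^{-1}\sum_j\delta_{\mathbf x_k^j}$. By Lemma 1a, $S_k$ turns them into independent selections with the probabilities (1). Then $W_k$ performs **S3**, which proves the claim for $k+1$.

*Step 2: The birthday bound.* Fix $k\ge1$ and $1\le q\le N$. Follow each entry of $\mathbf Y_0$ through the first recursion in (6), where at every step it is either deleted or mutated. Each operation gives every remaining entry a fresh random number of its own, so these histories are IID. Each entry survives $k$ steps with the same probability $s\ge\rho^k$.

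Let $T$ be the position in $\mathbf Y_0$ of the $q$th entry that survives $k$ steps. It is a sum of $q$ independent geometric variables with parameter $s$, so $E[T^2]=(q^2+q(1-s))/s^2\le2q^2/s^2$.

Let $D$ be the event that, for some $j<k$, two of the labels $J_j^1,\dots,J_j^T$ are equal. The recursion for $\mathbf Y$ uses no labels, so $T$ is independent of them. Each pair of labels agrees with probability $1/N$, and therefore

$$\Pr\{D\}\le\frac kN\,E\binom T2\le\frac{kq^2}{s^2N}\le q^2\epsilon_k. \tag{A1}$$

*Step 3: Agreement outside $D$.* The descendants of the first $T$ entries of $\mathbf Y_0$ form an initial segment of $\mathbf Y_j$, of length at most $T$. Outside $D$, the list $\mathbf X_j$ begins with this same segment for every $j\le k$. Indeed, $\mathbf X_0=\mathbf Y_0$, and at each step $R_j$ leaves the first $T$ positions unchanged, after which $S_j$ and $W_j$ act identically on identical initial segments.

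For $j=k$ the segment has length $q$. Thus $\mathbf X_k$ and $\mathbf Y_k$ have the same first $q$ entries outside $D$, and (5) follows from Step 1 and (A1).

Finally, take $q=1$, and let $\mathbf a$ and $\mathbf b$ be the first entries of the two lists just before the last mutation $W_{k-1}$. These too are equal outside $D$. By Step 1, (2), (3) and (**B**), for every $\mathbf x\in\mathcal F$,

$$|f_k^N(\mathbf x)-f_k(\mathbf x)|=\big|E[f_{\mathbf w_{k-1}}(\mathbf x|\mathbf a)-f_{\mathbf w_{k-1}}(\mathbf x|\mathbf b)]\big|\le M\Pr\{D\}\le M\epsilon_k. \tag{A2}$$

This is (4). **Q.E.D.**

## REFERENCES

[1] X. Qi and F. Palmieri, "Theoretical analysis of evolutionary algorithms with an infinite population size in continuous space. Part I: Basic properties of selection and mutation," *IEEE Trans. Neural Networks*, vol. 5, no. 1, pp. 102–119, 1994.

[2] S. M. Ermakov and A. A. Zhigljavsky, "On random search of global extremum," *Probability Theory and Applications*, no. 1, pp. 129–136, 1983 (as cited in [1]).

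[3] B. Song and V. O. K. Li, "A revisit of infinite population models for evolutionary algorithms on continuous optimization problems," *Evolutionary Computation*, vol. 28, no. 1, pp. 55–85, 2020. Figure number as in arXiv:1509.07946.

[4] G. Borghi, "Chaos propagation in genetic algorithms: An optimal transport approach," arXiv:2601.14169, 2026.

[5] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer, 2004.

[6] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners," *IEEE Trans. Signal Processing*, vol. 50, no. 3, pp. 736–746, 2002.

[7] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, vol. 25, no. 5, pp. 2809–2866, 2015.

[8] P. Del Moral, A. Doucet, and G. W. Peters, "Sharp propagation of chaos estimates for Feynman–Kac particle models," *Theory Probab. Appl.*, vol. 51, no. 3, pp. 459–485, 2007.

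[9] H. P. Chan, P. Del Moral, and A. Jasra, "A sharp first order analysis of Feynman–Kac particle models," arXiv:1411.3800, 2014.

[10] C. Graham and S. Méléard, "Stochastic particle approximations for generalized Boltzmann models and convergence estimates," *Ann. Probab.*, vol. 25, no. 1, pp. 115–132, 1997.

[11] S. M. Krone and C. Neuhauser, "Ancestral processes with selection," *Theoretical Population Biology*, vol. 51, pp. 210–237, 1997.

[12] A. González Casanova and D. Spanò, "Duality and fixation in Ξ-Wright–Fisher processes with frequency-dependent selection," arXiv:1612.04947, 2016.

[13] A. Lipowski and D. Lipowska, "Roulette-wheel selection via stochastic acceptance," *Physica A*, vol. 391, pp. 2193–2196, 2012.

[14] L. M. Murray, A. Lee, and P. E. Jacob, "Parallel resampling in the particle filter," *J. Comput. Graph. Statist.*, vol. 25, no. 3, pp. 789–805, 2016.

[15] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, vol. 8, no. 4, pp. 745–764, 1980.

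[16] O. Kallenberg, *Foundations of Modern Probability*, 3rd ed. Cham: Springer, 2021.

[17] P. Del Moral, M. Gerber, and A. Jasra, "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.
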